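\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\eps}{\epsilon}

\title{Budgeted connected submodular maximization:\\ the optimal ratio for every minor-closed class of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given a graph with edge costs, a root, a budget, and a monotone submodular function on the vertices. The goal is to find a most valuable tree that contains the root and fits the budget. On stars this is submodular maximization under a knapsack constraint. On trees of height two it contains the generalized budgeted problem of Cellinese, D'Angelo, Monaco and Velaj.

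We determine the best approximation ratio for this problem on every minor-closed class of graphs. Let $\rho_0=1$ and $\rho_{r}=1-e^{-\rho_{r-1}}$, and let $r$ be the largest integer such that the class contains all trees of radius $r$. We give a randomized polynomial-time $(\rho_r-\eps)$-approximation algorithm that never exceeds the budget. Achieving $\rho_r+\eps$ takes superpolynomially many value queries, and is NP-hard for coverage functions. If the class contains all trees, no constant ratio is possible.

Thus the ratio is always one of $1,\ 0.632,\ 0.469,\ 0.374,\dots$ or $0$, and it depends only on the trees in the class. For example, it is $1-\frac1e$ on ladders and $\rho_w\sim 2/w$ on graphs of pathwidth $w$.
\end{abstract}

\section{Introduction}

Maximization of a monotone submodular function under a budget is well understood when each element has its own price. The ratio $1-\frac1e$ is achievable for budgeted maximum coverage~\cite{KMN99} and for arbitrary monotone submodular functions~\cite{S04}, and it cannot be improved~\cite{F98}. Much less is known when elements share costs. In the Generalized Budgeted submodular set function Maximization problem (GBSM) of Cellinese et al.~\cite{CDMV18}, an element can be bought only through a bin, and a bin has to be opened at a cost. Their algorithm has a ratio close to $\frac12(1-e^{-(1-1/e)})$, while the hardness bound of Rubinstein, Seeman and Singer~\cite{RSS15} is $1-e^{-(1-1/e)}$. So one layer of shared costs already changes the answer. This raises the question of how the answer depends on the way in which costs are shared.

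We model sharing by a graph. In the Budgeted Connected Submodular Maximization problem (BCSM) we are given an undirected graph $G$ with nonnegative edge costs, a root $o$, a budget $k$, and a nonnegative monotone submodular function $f$ on the vertices. We look for a subtree of $G$ that contains $o$, costs at most $k$, and maximizes $f$. To obtain GBSM, join the root to the bins and give each bin its own copy of every element as a leaf.

A very large cost simulates the deletion of an edge, and a zero cost simulates its contraction. The natural restrictions on $G$ are therefore the minor-closed classes. In this paper we find the approximability of BCSM on all of them.

\subsection{Our results}

Define
\[
\rho_0=1,\qquad \rho_r=1-e^{-\rho_{r-1}}\quad(r\ge1).
\]
This is the probability that a Poisson branching process of mean one reaches generation $r$, and $\rho_r\sim2/r$. The \emph{rank} of a nonempty minor-closed class $\mathcal G$ is the largest $r$ such that $\mathcal G$ contains every tree of radius at most $r$. It is infinite if $\mathcal G$ contains all trees.

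\begin{theorem}\label{th:main}
Let $\mathcal G$ be a minor-closed class of rank $r$, and let $\eps>0$.
\begin{enumerate}
\item If $r$ is finite, BCSM on $\mathcal G$ has a randomized polynomial-time algorithm whose output is always feasible and has expected value at least $(\rho_r-\eps)\OPT$.
\item If $r$ is finite, no randomized algorithm with polynomially many value queries has ratio $\rho_r+\eps$ on $\mathcal G$. For $r\ge1$ this ratio is also NP-hard to achieve for explicit coverage functions.
\item If $r$ is infinite, these lower bounds hold for every positive constant ratio.
\end{enumerate}
\end{theorem}

A class has finite rank if and only if it has bounded pathwidth~\cite{RS83,BRST91}. Hence bounded pathwidth is the exact boundary for constant ratios. Table~\ref{tab} lists some cases. The fourth row closes the gap left in~\cite{CDMV18}.

\begin{table}[h]
\centering
\caption{Optimal ratios on some graph families and their minors.}\label{tab}
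\begin{tabular}{lcl}
\hline
Graphs & Rank & Ratio\\
\hline
paths and cycles & $0$ & $1$\\
stars (one knapsack constraint) & $1$ & $1-1/e$\\
caterpillars, ladders, fans & $1$ & $1-1/e$\\
trees of height two (GBSM) & $2$ & $1-e^{-(1-1/e)}$\\
grids with $w$ rows & $w-1$ & $\rho_{w-1}$\\
graphs of pathwidth at most $w$ & $w$ & $\rho_w$\\
\hline
\end{tabular}
\end{table}

The map $\alpha\mapsto1-e^{-\alpha}$ appears in~\cite{CDMV18} as the effect of running a greedy algorithm on top of an $\alpha$-approximate subroutine. On a tree of bounded height one can hope to iterate it, because sibling subtrees are independent purchases. Most of our work concerns graphs with cycles, where this independence is missing. A ladder has exponentially many paths between its ends, the choice of a path interacts with $f$, and the budget may not allow a second one. The theorem says that these choices cause no loss beyond the one forced by the trees in the class.

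In Section~\ref{sec:regions} we split an optimal solution among a constant number of \emph{tight regions}. In such a region, deleting any path between two distinguished vertices lowers the rank. In Section~\ref{sec:gates} we show that a tree in a tight region decomposes into pieces of lower rank. These pieces are attached at vertices through which \emph{every} competing path can be rerouted at small extra cost. In Section~\ref{sec:algorithm} we use this to exchange pieces between solutions, which turns the ratio $\rho_{r-1}$ into $\rho_r$. The lower bounds are in Section~\ref{sec:hardness}.

\subsection{Related work}

Recursive greedy algorithms for connectivity problems were developed in~\cite{CCC99,CEK06}, and were extended to submodular objectives in~\cite{CZ05,CP05,GN22}. Budgeted trees with submodular prizes in general graphs are studied in~\cite{DDG22,CGKUW26}. There has been rapid recent progress on the related submodular orienteering problem~\cite{RZ26,R26}. Building on Hajiaghayi and Yun~\cite{HY26}, Belgi and Nutov~\cite{BN26} obtained a polynomial-time $O(\log n)$-approximation for it. They also find a tree with half of the optimal value that exceeds the budget by a logarithmic factor. Budgeted connected sets are treated with polylogarithmic ratios in~\cite{Anon26}. For general graphs such losses are necessary~\cite{HK03}. A graph of bounded pathwidth embeds into random trees of bounded pathwidth~\cite{LS13}, but the embedding multiplies costs by a factor that depends on the width, so it neither respects the budget nor gives an optimal ratio. We know of no earlier tight ratio for BCSM even on ladders.

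Several of our tools come from earlier work. The process of Section~\ref{sec:algorithm} exchanges parts of a solution at rate $1/t$ and evaluates the solution after thinning it to density $t$. This follows the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh for matroids~\cite{GKSS26}, a relative of continuous greedy~\cite{CCPV11} and of non-oblivious local search~\cite{FW14}. Measuring a solution by its excess over a shortest path goes back to Blum et al.~\cite{BCKLMM07}, and we use shifting in the manner of Baker~\cite{B94}. The lower bounds compose hard coverage instances recursively, as in~\cite{HK03,KS12,RSS15}, and use a symmetry argument as in~\cite{V13}. The ratio $\rho_2$ as a lower bound is due to~\cite{RSS15}.

\section{Preliminaries}\label{sec:prelim}

Costs are rational, and $f$ is given by a value oracle. We write $f(A\mid B)=f(A\cup B)-f(B)$. We use two standard facts about a monotone submodular function with $f(\emptyset)=0$.
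\begin{itemize}
\item[(F1)] Order a set $O$ and let $p(e)$ be the marginal value of $e$ on its predecessors. Then $p(O)=f(O)$ and $f(A)\ge p(A)$ for all $A\subseteq O$. Hence a random subset that contains each element of $O$ with probability at least $1-a$ has expected value at least $(1-a)f(O)$.
\item[(F2)] If $I_1,\dots,I_j\subseteq S$ are disjoint, then $\sum_i f(I_i\mid S\setminus I_i)\le f(S)-f(S\setminus\bigcup_iI_i)$.
\end{itemize}

A \emph{route} from $u$ to $v$ is a tree with two marked nodes, together with a map to the graph that sends edges to edges and the marked nodes to $u$ and $v$. Informally, it is a subtree that may reuse vertices and edges. Its cost counts edges with multiplicity. The path between the marked nodes, directed from $u$ to $v$, is its \emph{spine}, and all other edges \emph{hang} from the spine. Its \emph{excess} is $\exc(S)=c(S)-d(u,v)$, where $d$ denotes distance. We allow $u=v$. A subtree with two designated \emph{terminals} is a route.

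Let $T_{\Delta,h}$ be the complete $\Delta$-ary tree of height $h$. We prove the following statement by induction on $r$.

\begin{theorem}\label{th:pairs}
Fix integers $r\ge0$, $\Delta\ge3$, $b\ge1$ and a real $\eps>0$. Let $G$ be a graph with no $T_{\Delta,r+1}$ minor, and let $f$ be a monotone submodular function on its edges with $f(\emptyset)=0$. Let $(u_1,v_1),\dots,(u_b,v_b)$ be pairs of vertices and let $k\ge\sum_jd(u_j,v_j)$. Let $\OPT$ be the maximum of $f(\bigcup_jO_j)$ over subtrees $O_j\ni u_j,v_j$ with $\sum_jc(O_j)\le k$. In randomized polynomial time one can find routes $S_j$ from $u_j$ to $v_j$ with $\sum_jc(S_j)\le k$ and $\E f(\bigcup_jS_j)\ge(\rho_r-\eps)\OPT$.
\end{theorem}

This implies part 1 of Theorem~\ref{th:main}. A class of rank $r$ excludes $T_{\Delta,r+1}$ for some $\Delta$. We take the single pair $(o,o)$, value an edge set by the marginal value of its vertices on $\{o\}$, and return a spanning tree of the edges used.

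For $r=0$ we can enumerate. All degrees are less than $\Delta$, and no subtree has $\Delta$ leaves. A component cannot contain $\Delta$ vertices of degree at least three at pairwise distance at least three edges, since their stars would extend to a spanning tree with more than $\Delta$ leaves. So each component has a bounded number of vertices of degree at least three. It is thus a union of a bounded number of paths and cycles whose inner vertices have degree two. A subtree meets each of these in at most two intervals, so there are polynomially many subtrees.

Until the end of Section~\ref{sec:algorithm} we assume that $r\ge1$ and that $G$ has no $T_{\Delta,r+1}$ minor. Then $G$ has bounded pathwidth~\cite{BRST91}. We call a graph \emph{light} if it has no $T_{\Delta+1,r}$ minor. Paths are light, disjoint unions of light graphs are light, and lightness can be tested in polynomial time~\cite{RS95}. By induction, Theorem~\ref{th:pairs} holds on light graphs with ratio $\rho_{r-1}-\eps$. The notation $O(1)$ hides constants that depend on $r,\Delta,b,\eps$. Every other $O(\cdot)$ hides an absolute constant.

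\begin{lemma}\label{lem:hang}
$G$ does not contain pairwise disjoint connected subgraphs $K,M_1,\dots,M_\Delta$ such that each $M_j$ is adjacent to $K$ and is not light.
\end{lemma}
\begin{proof}
Extend a model of $T_{\Delta+1,r}$ in $M_j$ so that its branch sets cover $M_j$. Some branch set is adjacent to $K$. If it is not the root, merge into the root the whole child subtree that contains it. We obtain a model of $T_{\Delta,r}$ whose root is adjacent to $K$. Together with $K$, these models form a $T_{\Delta,r+1}$ minor.
\end{proof}

A \emph{partition} of a tree always means a partition of its edges into subtrees.

\begin{lemma}\label{lem:peel}
Let $\mathcal P$ be a property of the subtrees of a rooted tree that fails for single vertices and is preserved by enlarging a subtree. The tree has a partition into one part that contains the root and lacks $\mathcal P$, and parts that have $\mathcal P$ and consist of one edge and two subtrees lacking $\mathcal P$.
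\end{lemma}
\begin{proof}
While the tree has $\mathcal P$, take a deepest vertex whose full subtree has $\mathcal P$. Collect the branches at this vertex one at a time until $\mathcal P$ holds, and remove them as one part.
\end{proof}

We also use the following operation. Given a tree with $j\ge1$ marked vertices, cut the minimal subtree that spans them at its marked and branch vertices. Assign every remaining branch to a segment that it touches. This gives a partition into at most $2j$ subtrees with two terminals each. The terminal pairs, viewed as edges, form a connected graph that contains all marked vertices. We call this \emph{cutting into pairs}. If the tree is already partitioned, we apply the operation to each part, and also mark the vertices shared between parts.

\section{Splitting a solution among tight regions}\label{sec:regions}

A \emph{region} is a triple $(H,s,t)$, where $H$ is a connected subgraph of $G$ and $s,t\in V(H)$. It is \emph{tight} if $H-V(P)$ is light for every $s$--$t$ path $P$ in $H$. A subtree $C$ is \emph{placed} in the region if $C\subseteq H$ and $s,t\in V(C)$. Any path is placed in a tight region, namely itself with its two ends. In this section we show that almost all of a solution can be placed in a few tight regions.

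\begin{lemma}\label{lem:regions}
One can compute in polynomial time a family of regions with the following property. Every subtree $O$ of $G$ with edge weights $p\ge0$ has a partition into $O(1)$ parts such that, except for parts of total weight at most $\eps\, p(O)$, each part is placed in a tight region of the family.
\end{lemma}
\begin{proof}
Let $\eps'>0$. We prove the statement for every connected subgraph $G'$ of $G$ of pathwidth at most $w$, with exceptional weight at most $3w\Delta^2\eps' p(O)$. We use induction on $w$. For $w=0$ there are no edges.

Root $O$ at any vertex and move the weight of each edge to its lower end. Sweep a path decomposition of $G'$ with nonempty bags. Select a bag whenever the vertices that have appeared since the last selected bag weigh more than $\eps'p(O)$. Let $Z$ consist of the selected bags and the root of $O$. Then $|Z|\le(w+1)/\eps'+1$, and every component of $G'-Z$ weighs at most $\eps'p(O)$. Let $Q$ be a path from the first bag to the last bag with as few vertices of $Z$ as possible. It meets every bag, so $G'-V(Q)$ has pathwidth less than $w$.

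Each edge of $O$ whose lower end is in $Z$ forms a part by itself. For $z\in Z$ and a component $D$ of $G'-Z$, let $C_{z,D}$ consist of the edges whose lower end lies in $D$ and has $z$ as its nearest ancestor in $Z$. If nonempty, this is a subtree of $G'[D+z]$ that contains $z$.

For each $z$, the union of the trees $C_{z,D}$ with $D$ light forms one part. It is placed in the tight region induced by $z$ and the light components adjacent to $z$, with $s=t=z$. By Lemma~\ref{lem:hang}, fewer than $\Delta$ other components are adjacent to $z$, so at most $\Delta|Z|$ trees $C=C_{z,D}$ remain. If $C$ avoids $Q$, we partition it by induction inside a component of $G'-V(Q)$. Otherwise let $s$ and $t$ be the first and the last vertex of $Q$ that lie in $C$. Delete from $G'[D+z]$ the vertices of $Q$ before $s$ and after $t$, and let $H$ be the component that contains $C$. Then $C$ is placed in $(H,s,t)$. We declare $C$ exceptional if this region is not tight.

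We claim that fewer than $3\Delta^2$ components $D$ have an exceptional tree of this last kind. This bounds the new exceptional weight by $3\Delta^2\eps'p(O)$. If the claim fails, we can choose $3\Delta$ such trees with distinct components $D$ and distinct vertices $z$. Their regions $(H_j,s_j,t_j)$ are pairwise vertex-disjoint.

The subpath $Q[s_j,t_j]$ contains at most one vertex of $Z$, for otherwise we could improve $Q$ by passing through the $j$th tree. Suppose that it contains a given vertex $v$. Then $s_j$ is the last vertex of $Z$ on $Q$ up to $v$, or it lies in one of the at most two $Z$-free segments of $Q$ next to that vertex. (If there is no such vertex, $s_j$ lies in the first segment.) Each segment lies in one component of $G'-Z$. Hence $v$ is in at most three of the subpaths, and we can choose $\Delta$ of them that are pairwise disjoint.

For each chosen $j$ there is an $s_j$--$t_j$ path $P_j$ in $H_j$ such that some component $M_j$ of $H_j-V(P_j)$ is not light. Let $K$ be obtained from $Q$ by replacing each chosen $Q[s_j,t_j]$ with $P_j$. Then $K$ is connected and adjacent to each $M_j$. It is disjoint from $M_j$, because $H_j$ meets $Q$ only inside $Q[s_j,t_j]$. This contradicts Lemma~\ref{lem:hang} and proves the claim.

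To compute the family, include all single edges, try all sets $Z$ of the stated size and all choices of $z,D,s,t$, and recurse on the components of $G'-V(Q)$. The depth of the recursion is bounded.
\end{proof}

\section{Decomposing a tree inside a tight region}\label{sec:gates}

Fix a tight region $(H,s,t)$. All distances and excesses in this section refer to $H$. Fix a shortest path $P_{xy}$ for every pair of vertices, and let $Q=P_{st}$. The \emph{level} of a vertex is
\[
\pi(v)=\tfrac12\bigl(d(s,v)-d(v,t)\bigr).
\]
We have $|\pi(u)-\pi(v)|\le d(u,v)$, with equality when $u,v\in Q$. Levels are nondecreasing along every $P_{sx}$ and every $P_{yt}$. The \emph{range} of a subtree is the smallest interval that contains its levels.

A \emph{threshold} is a midpoint between two consecutive distinct levels. A directed edge $xy$ \emph{climbs} a threshold $\tau$ if $\pi(x)<\tau<\pi(y)$. An interval $[\alpha,\alpha']$ between thresholds is \emph{wide} if no edge of $H$ climbs both $\alpha$ and $\alpha'$.

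We attach pieces to an unknown $s$--$t$ path in two ways. First, the \emph{fee} of a vertex $z$ is
\[
\beta(z)=\max\{d(z,P): P\text{ is an $s$--$t$ path in }H\}.
\]
A maximizing path $R_z$ is found by deleting balls of growing radius around $z$. A \emph{loop} is a route from some vertex $z$, its \emph{anchor}, to itself. Its cost is understood to include $\beta(z)$, which pays for joining it to any $s$--$t$ path.

Second, a \emph{gate} is a triple $\gamma=(\alpha,\alpha',z)$ whose \emph{window} $[\alpha,\alpha']$ is wide and contains $\pi(z)$. Its \emph{surcharge} is
\[
\kappa(\gamma)=\max\{d(x,z)+d(z,y)-d(x,y):\pi(x)<\alpha,\ \pi(y)>\alpha'\}.
\]
This pays for rerouting through $z$ any path that crosses the window.

The \emph{probes} are the following polynomially many $s$--$t$ walks: the paths $R_z$, the walks $P_{sx}P_{xy}P_{yt}$ for all $x,y$, and the walks $P_{sx}\,xy\,P_{yt}$ for all edges $xy$. A subtree is \emph{blocking} if it has an edge and meets every probe. A blocking subtree $\sigma$ has two properties.
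\begin{itemize}
\item[(B1)] It meets $Q$, and $\beta(z)\le c(\sigma)$ for every $z\in\sigma$.
\item[(B2)] If $\pi(x)$ is below its range and $\pi(y)$ is above its range, then $P_{xy}$ meets $\sigma$, and $xy$ is not an edge.
\end{itemize}
For (B1), note that $\sigma$ meets $R_z$. For (B2), note that $P_{sx}$ and $P_{yt}$ avoid $\sigma$.

The \emph{basic graphs} are the single edges, the paths $P_{xy}$, and the graphs $H-V(W)$ for probes $W$. They are all light, since the region is tight. The \emph{complexity} of a route is the least number of parts in a partition of it into subtrees of basic graphs. A subtree that is not blocking has complexity at most one. Routes of bounded complexity are the ones that we can approximate by induction.

The next lemma will be used to remove the complicated hanging parts of a tree.

\begin{lemma}\label{lem:prune}
Let $g\ge1$ be an integer. Every rooted subtree of $H$ has a partition into parts of complexity at most $6g$ such that one part contains the root and every other part $A$ has a vertex of fee at most $c(A)/g$.
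\end{lemma}
\begin{proof}
Let $\mathcal P$ be the property of containing $g$ edge-disjoint blocking subtrees. A subtree that lacks $\mathcal P$ has complexity at most $3(g-1)+1$, by Lemma~\ref{lem:peel} applied to the property of being blocking. Now apply Lemma~\ref{lem:peel} to $\mathcal P$. A part $A$ that has $\mathcal P$ contains a blocking subtree of cost at most $c(A)/g$, and (B1) gives the vertex.
\end{proof}

In the main lemma of this section, all additional costs are bounded in terms of the excess of the tree. This is what will allow us to respect the budget exactly.

\begin{lemma}\label{lem:normal}
Let $C$ be a subtree of $H$ with two terminals and excess $X$, and let $g\ge1$ be an integer. There are at most $|E(C)|$ loops and a route between the terminals that together use all edges of $C$ and cost at most $c(C)+O(X/g)$. In one of its two directions, the route is a concatenation
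\[
S_0\,e_0\,S_1\,e_1\cdots e_n\,S_{n+1}\qquad(n\ge-1)
\]
of routes $S_j$ and edges $e_j$ with the following properties.
\begin{enumerate}
\item The loops and the routes $S_j$ have complexity $O(g^2)$.
\item There are thresholds $\lambda_0<\dots<\lambda_n$ such that $e_j$ climbs $\lambda_j$.
\item There are gates $\gamma_1,\dots,\gamma_n$ with windows $[\lambda_{j-1},\lambda_j]$ and $\sum_j\kappa(\gamma_j)\le4X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a route $A$ from $x$ to $y$, define its \emph{waste} as $\omega(A)=c(A)-(\pi(y)-\pi(x))$. Waste is additive under concatenation and is at least the cost of the hanging edges. Every vertex $z$ of $A$ is within distance $c(A)$ of both ends, so
\begin{equation}\label{eq:range}
\pi(x)-\omega(A)\le\pi(z)\le\pi(y)+\omega(A).
\end{equation}

\emph{Step 1: atoms.} Apply Lemma~\ref{lem:prune} to the tree hanging at each spine vertex of $C$, and turn the parts other than the root part into loops. The hanging edges cost at most $X$, so the fees add up to at most $X/g$.

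Now follow the spine, taking at each step the next edge and the tree that still hangs at its head. (Start with the tree that hangs at the first vertex.) Close the current group as soon as it is blocking, and call it an \emph{atom}. We obtain consecutive atoms $\sigma_1,\dots,\sigma_m$ of complexity $O(g)$, and a remainder that is not blocking. If $m<3$ we are done with $n=-1$. Otherwise let $A^*$ be the union of $\sigma_2,\dots,\sigma_{m-1}$. Direct it from $w$ to $w'$, where $w,w'$ are its ends and $\pi(w)\le\pi(w')$.

We claim that $\omega(A^*)\le2X$. Let $h\le X$ be the remaining hanging cost, and let $h'$ be its share in $\sigma_1$ and $\sigma_m$. By (B1) there are $q\in\sigma_1\cap Q$ and $q'\in\sigma_m\cap Q$. Every subpath of the spine is longer than the distance between its ends by at most $X-h$. So the tree path from $q$ to $q'$ has length at most
\[
d(q,q')+X-h+2h'=|\pi(q)-\pi(q')|+X-h+2h'.
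\]
Its subpath between $w$ and $w'$ therefore has length at most $\pi(w')-\pi(w)+X-h+2h'$. The hanging edges of $A^*$ cost at most $h-h'$, and the claim follows.

\emph{Step 2: gates.} A \emph{pair} is the union of two consecutive atoms of $A^*$. If $\pi(w)=\pi(w')$, set $n=-1$. Otherwise let $\lambda_0$ be the first threshold above $\pi(w)$. Let $\lambda_j$ be the least threshold below $\pi(w')$ such that $(\lambda_{j-1},\lambda_j)$ contains the range of a pair, and stop when there is none. By (B2), each $[\lambda_{j-1},\lambda_j]$ is wide.

Let $\sigma,\sigma'$ be the two atoms of the pair that defines $\lambda_j$, and let $z$ be their common vertex. Put $\gamma_j=(\lambda_{j-1},\lambda_j,z)$. Suppose that $\pi(x)<\lambda_{j-1}$ and $\pi(y)>\lambda_j$. By (B2), $P_{xy}$ contains vertices $a\in\sigma$ and $a'\in\sigma'$. Rerouting it between these two vertices gives
\[
d(x,z)+d(z,y)-d(x,y)\le d(a,z)+d(z,a')-d(a,a').
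\]
Let $z_0$ be the first spine vertex of $\sigma$. The walk in $\sigma$ from $z_0$ to $a$ and then to $z$ has length at most $c(\sigma)+\omega(\sigma)$, because it repeats only hanging edges. Its first part has length at least $\pi(a)-\pi(z_0)$. Hence $d(a,z)\le\pi(z)-\pi(a)+2\omega(\sigma)$. Symmetrically, $d(z,a')\le\pi(a')-\pi(z)+2\omega(\sigma')$. Since $d(a,a')\ge\pi(a')-\pi(a)$, we get $\kappa(\gamma_j)\le2\omega(\sigma)+2\omega(\sigma')$. Pairs in different windows are disjoint, so property 3 holds.

Let $e_j$ be the first spine edge of $A^*$ that climbs $\lambda_j$. These edges are distinct and appear in order, because the windows are wide. Deleting them splits $A^*$ into \emph{segments}, whose wastes add up to at most $2X$. Each segment has the following property:
\begin{quote}
$(*)$\quad the range of no pair lies strictly between the levels of its two ends.
\end{quote}
Indeed, both ends of the segment between $e_{j-1}$ and $e_j$ have levels in $(\lambda_{j-1},\lambda_j)$, because this window is wide. So $(*)$ follows from the minimality of $\lambda_j$. For the first segment, $e_0$ starts at a level at most $\pi(w)$ and ends above $\pi(w)$, and $(*)$ follows from (B2). For the last segment, $(*)$ follows from the stopping rule if $e_n$ ends at a level at most $\pi(w')$, and from (B2) applied to $e_n$ otherwise. For $n=-1$ it is trivial.

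\emph{Step 3: simplifying a segment.} A segment may still contain many atoms. Fix a segment $A$ from $x$ to $y$, and put $Y=\omega(A)$ and $\xi=Y/g$. Let $l\le l'$ be the two numbers $\pi(x),\pi(y)$. The segment consists of whole atoms and at most two partial ones. Call a whole atom \emph{small} if the next atom is also whole in $A$ and the two together cost at most $\xi$.

Only $O(g)$ atoms of $A$ are not small. To see this, suppose that a pair in $A$ is preceded by cost more than $Y$ and followed by cost more than $Y$. By~\eqref{eq:range} and the additivity of waste, its range lies in $(\pi(x),\pi(y))$, contrary to $(*)$. So all but three whole atoms lie within the first $Y$ or the last $Y$ units of cost, and at most $4g+3$ of them cost more than $\xi/2$.

In each small atom choose a vertex $q\in Q$. By (B1), $\beta(q)\le\xi$. By $(*)$, $\pi(q)\le l+\xi$ or $\pi(q)\ge l'-\xi$. Assign the atom to the first of the following four classes whose condition holds:
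\[
\pi(q)<l-\xi,\qquad|\pi(q)-l|\le\xi,\qquad|\pi(q)-l'|\le\xi,\qquad\pi(q)>l'+\xi.
\]
The \emph{hub} of a nonempty class is one of its chosen vertices. It is the last one on $Q$ for the first class, the first one on $Q$ for the fourth class, and arbitrary for the other two.

The small atoms split $A$ into \emph{stretches}, some of which may be single vertices. Consider a stretch that has an atom of some class at one end. Suppose that its other end is $x$, or $y$, or an atom of a different class. We claim that the stretch passes within distance $3\xi$ of the hub $q^*$ of the class.

For the two middle classes, the chosen vertex $q$ of the atom is within $2\xi$ of $q^*$, and the claim is clear. Consider the first class; the fourth is symmetric. Walk along $Q$ from $s$ to $q$, then through the atom, and then along the stretch. If the other end is $x$ or $y$, continue along $P_{xt}$ or $P_{yt}$. If it is an atom, go through it to its chosen vertex $q'$ and follow $Q$ to $t$. This $s$--$t$ walk has a vertex within distance $\beta(q^*)\le\xi$ of $q^*$. That vertex is not on $P_{xt}$ or $P_{yt}$, where all levels are at least $l>\pi(q^*)+\xi$. If it is on one of the two parts of $Q$, then $q$ or $q'$ is at least as close to $q^*$, because $q^*$ lies between them on $Q$. In all cases the stretch or one of its two adjacent small atoms is within distance $\xi$ of $q^*$. This proves the claim.

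We now build a new route from $x$ to $y$. Begin with the first stretch. If the current stretch ends at a small atom, jump to the stretch that follows the last atom of the same class. By the claim, the two stretches can be joined by a shortest path of length at most $6\xi$. There are at most four jumps, so the new route has complexity $O(g^2)$.

The new route costs at least $\pi(y)-\pi(x)=c(A)-Y$. Hence the skipped parts cost at most $Y+24\xi$ in total. Each of them is a subtree that contains a small atom. Root it at the chosen vertex of that atom and apply Lemma~\ref{lem:prune}. All resulting parts that have an edge become loops, where the root part has fee at most $\xi$. The joining paths and the fees add $O(Y/g)$ to the cost.

Do this for every segment, and add the parts of the tree before and after $A^*$ to the first and the last new route. These are the routes $S_j$. The loops are nonempty edge-disjoint subtrees of $C$, so there are at most $|E(C)|$ of them.
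\end{proof}

\section{The exchange algorithm}\label{sec:algorithm}

In this section we complete the proof of Theorem~\ref{th:pairs}. The algorithm keeps a feasible structure that is divided into cells, and it repeatedly overwrites a small part of one cell with a route found by induction. The division is refined as the algorithm runs. It does so rarely enough that the optimal solution can follow every refinement at negligible loss.

We assume that $\eps$ is small and that $1/\eps$ is an integer. We prove the ratio $\rho_r-O(\eps)$, which suffices. Put
\[
\delta=\eps^4,\qquad\mu=24\eps^3,\qquad L=64/\eps^3 .
\]
Choose $g=O(1/\eps)$ so that the additional cost in Lemma~\ref{lem:normal} is at most $\eps X/8$.

\subsection{Cells and plans}

A \emph{cell} of a region is a triple $\Gamma=(u,v,J)$. Here $J$ is either empty or a wide interval with $\pi(u)<\min J$ and $\max J<\pi(v)$. The \emph{base} of the cell is $d(u,v)$. A route for $\Gamma$ is a route from $u$ to $v$ with an \emph{alignment}. This assigns to each threshold $\tau\in J$ a spine edge $e(\tau)$ that climbs $\tau$, such that $e(\tau)$ is nondecreasing along the spine. Unless stated otherwise, $e(\tau)$ is the first such edge. If $[\alpha,\alpha']$ is wide, then $e(\alpha)$ strictly precedes $e(\alpha')$.

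Let $S$ be a route for $\Gamma$, and let $\gamma=(\alpha,\alpha',z)$ be a gate with window in $J$. Let $x_\gamma$ be the tail of $e(\alpha)$ and $y_\gamma$ the head of $e(\alpha')$. We say that $\gamma$ \emph{deletes} the spine edges between these two nodes, and everything that hangs strictly between them. By the definition of the surcharge,
\begin{equation}\label{eq:gate}
d(x_\gamma,z)+d(z,y_\gamma)\le c(\text{edges deleted by }\gamma)+\kappa(\gamma).
\end{equation}

The \emph{subcell} between two gates $\gamma=(\alpha,\alpha',z)$ and $\bar\gamma=(\bar\alpha,\bar\alpha',\bar z)$ is $\Gamma'=(z,\bar z,[\alpha',\bar\alpha])$. It is defined only if this interval is wide. The \emph{restriction} $S|\Gamma'$ is the part of $S$ from $y_\gamma$ to $x_{\bar\gamma}$, preceded by $P_{zy_\gamma}$ and followed by $P_{x_{\bar\gamma}\bar z}$. We also allow either gate to be absent. In that case the subcell and the restriction keep that side of $\Gamma$ and of $S$, and the surcharge counts as zero. When a restriction is restricted again, we use the alignment of the original route, so the result is again a restriction of the original route.

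If gates $\gamma_1,\dots,\gamma_j$ split $\Gamma$ into consecutive subcells $\Gamma_0,\dots,\Gamma_j$, then~\eqref{eq:gate} gives
\begin{equation}\label{eq:split}
\sum_ic(S|\Gamma_i)\le c(S)+\sum_i\kappa(\gamma_i).
\end{equation}
Likewise, \eqref{eq:gate} and the triangle inequality give
\begin{equation}\label{eq:exc}
\exc(S|\Gamma')\le\exc(S)+\kappa(\gamma)+\kappa(\bar\gamma).
\end{equation}

Each region also has $|E(H)|$ special cells called \emph{slots}. A slot has base zero and admits no gates. It holds either nothing or a loop with any anchor, and the excess of a loop is its cost.

A \emph{plan} for a cell $\Gamma$ starts with a sequence of gates $\gamma_1,\dots,\gamma_m$, where $m\ge0$. Their windows lie in $J$, have disjoint interiors, and are in increasing order. For $1-L\le\ell\le m$, let $\Gamma_\ell$ be the subcell between $\gamma_\ell$ and $\gamma_{\ell+L}$, where gates with an index outside $\{1,\dots,m\}$ are absent. All these subcells must be defined. The plan also specifies a route $B_\ell$ for each $\Gamma_\ell$, called a \emph{block}. Note that for each residue modulo $L$, the subcells $\Gamma_\ell$ with that residue split $\Gamma$. Since windows are wide, each edge of a route is deleted by at most two gates of a plan.

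Suppose that $\Gamma$ holds the route $S$. To \emph{execute} the block $B_\ell$, we replace $\Gamma$ by up to three cells: the subcell before $\gamma_\ell$, the subcell $\Gamma_\ell$, and the subcell after $\gamma_{\ell+L}$. The middle cell holds $B_\ell$, and the outer ones hold the restrictions of $S$. The gates $\gamma_\ell$ and $\gamma_{\ell+L}$, when present, are then said to be \emph{used}.

\subsection{The initial guess}

We guess $V$ with $\OPT\le V\le2\OPT$ among the numbers $2^jf(\{e\})$, and replace $f$ by $\min\{f,V\}/V$. (The case $\OPT=0$ is trivial.) From now on $f\le1$ and $\OPT\ge\frac12$, so additive errors of $O(\eps)$ are harmless.

A \emph{frame} gives, for each input pair $(u_j,v_j)$, a list of $O(1)$ regions with $O(1)$ ordinary cells each, together with their slots. Regions are taken from Lemma~\ref{lem:regions} or are single edges or fixed shortest paths of $G$. We require three things.
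\begin{itemize}
\item All basic graphs of these regions are light.
\item The end pairs of the ordinary cells in the $j$th list form a connected graph that contains $u_j$ and $v_j$.
\item The end pairs of the ordinary cells of a region $(H,s,t)$ connect $s$ to $t$.
\end{itemize}
There are polynomially many frames. Let $K_0$ be the sum of the bases of the cells of a frame. The next lemma replaces the optimal solution by one that fits a frame and leaves part of the budget unused.

\begin{lemma}\label{lem:companion}
The costs and the budget can be normalized in one of polynomially many ways, without changing the feasible solutions, so that the following holds. There is a frame with one route for each cell, together called the \emph{companion}, such that:
\begin{enumerate}
\item the companion has value at least $\OPT-O(\eps)$;
\item it costs at most $k'-\frac14$, where $k'=\min\{k-\frac12,\ K_0+5/\eps\}$;
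\item each of its routes has excess at most $\mu$;
\item a route whose cell has no interval has complexity $O(g^2)$, and every other route has the form $e_0S_1\cdots S_ne_n$ of Lemma~\ref{lem:normal}, with $J=[\lambda_0,\lambda_n]$ and $e(\lambda_j)=e_j$;
\item the gates of these routes have surcharge at most $\mu$ each and at most $8/\eps$ in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the edges of the optimal trees $O_1,\dots,O_b$ the weights $p$ of (F1), treating different occurrences of an edge as different elements. The total weight is at most one. Each edge of weight more than $\delta$ becomes a part, placed in itself. Apply Lemma~\ref{lem:regions} to the remaining $O(1)$ subtrees. Use Lemma~\ref{lem:peel} to partition each of the resulting parts into $O(1)$ subtrees of weight at most $3\delta$.

Mark the input pairs and the vertices $s,t$ of each placed part, and cut into pairs. We call the resulting trees \emph{pieces}. Replace each piece that comes from an exceptional part by a shortest path of $G$ between its terminals, placed in itself. This does not raise the cost, and it loses weight at most $\eps$. Measure the excess of each piece in its region. Every piece of positive excess has weight at most $3\delta$.

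Scale the costs and the budget to integers and add $\frac12$ to the budget. Take the pieces of positive excess in decreasing order of excess divided by weight. Replace them by shortest paths in their regions until the weight lost reaches $\eps$ or none is left. Let $\theta$ be the ratio of the last piece replaced in the first case, and let $\theta=0$ in the second. The unused budget is now at least $\eps\theta+\frac12$, and each piece has excess at most $\theta$ times its weight.

Guess a power of two that is at most the unused budget and at least half of it, and make it the unit of cost. Then the pieces cost at most $k-1$, and $\theta\le2/\eps$. So the excesses are at most $6\delta/\eps=\mu/4$ each and at most $2/\eps$ in total.

Apply Lemma~\ref{lem:normal} to every piece and put the loops into slots. If $n\le0$, the route gets one cell with no interval. Otherwise $S_0$ and $S_{n+1}$ get one such cell each, and $e_0S_1\cdots S_ne_n$ gets a cell with interval $[\lambda_0,\lambda_n]$. For $\lambda_{j-1}<\tau<\lambda_j$, let $e(\tau)$ be the first spine edge of $e_{j-1}S_je_j$ that climbs $\tau$.

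The cost grows by at most $\frac\eps8\cdot\frac2\eps=\frac14$. For a piece of excess $X$, the bases of its cells add up to at least the distance between its terminals. So its routes and loops have total excess at most $2X$, and the whole companion costs at most $K_0+4/\eps$. Its gates have total surcharge at most $4X$ for each such piece. This gives properties 2--5, and (F1) gives property 1.
\end{proof}

\subsection{The algorithm and its analysis}

A \emph{state} $\mathcal S$ is a set of cells, each holding a route. Let $K$ be its cost and let $U$ be the total surcharge of the gates used so far. Initially the cells are those of the frame, ordinary cells hold shortest paths, and slots are empty. So $K=K_0$ and $U=0$.

A \emph{system} consists of one plan for each current cell. The gates used within one initial cell have windows with disjoint interiors. Hence there is a polynomial upper bound $M$ on the number of blocks in a system. We take $M\ge1/\eps^3$ and put $N=M/\eps$. For $1\le i\le N$, let $R$ be the union of the routes of a random set of cells that contains each cell independently with probability $i/N$. Define
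\[
F_i(\mathcal S)=\E f(R),\qquad h(B)=\E f(B\mid R).
\]
The function $h$ is monotone and submodular. We estimate it by the average $\hat h$ of $f(\cdot\mid R)$ over polynomially many samples of $R$, which is also monotone and submodular. By Hoeffding's inequality and a union bound over all edge sets, we can ensure that $\E\max_B|\hat h(B)-h(B)|\le\eps/M$.

Blocks are chosen from a list of \emph{candidates}, computed as follows for each pair $u,v$ of vertices of each region. A \emph{pattern} is a list of $O(Lg^2)$ basic graphs with two terminals in each, such that the terminal pairs form a connected graph containing $u$ and $v$. We try every pattern and every budget $d(u,v)+j/(8M)$ with $0\le j/(8M)\le4\mu$, provided that the budget suffices to connect the pairs. We call the algorithm for rank $r-1$ on the disjoint union of the basic graphs of the pattern, with objective $\hat h$. The routes that it returns are glued into one candidate from $u$ to $v$. The path $P_{uv}$ is also a candidate. For slots we do the same with every anchor $u=v$, pay the fee from the budget, and also allow the empty route.

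All candidates have excess at most $4\mu$. Let $B^*$ be any route for a cell with complexity $O(Lg^2)$ and excess at most $3\mu$. Cutting $B^*$ into pairs gives a pattern. By induction, the candidate $B$ for this pattern and the rounded cost of $B^*$ satisfies
\begin{equation}\label{eq:cand}
c(B)\le c(B^*)+\tfrac1{8M},\qquad\E\,\hat h(B)\ge(\rho_{r-1}-\eps)\,\hat h(B^*).
\end{equation}

The \emph{cost} and the \emph{value} of a system are the sums of $c(B)/L$ and of $\hat h(B)/L$ over its blocks. Its \emph{surcharge} is the sum of $\kappa$ over its gates. We consider only systems whose blocks are candidates and whose gates have surcharge at most $\mu$ each. We find a distribution over them that maximizes the expected value subject to
\begin{equation}\label{eq:lp}
\E[\text{cost}]\le k'+U,\qquad\E[\text{surcharge}]\le8/\eps .
\end{equation}
This is a linear program of polynomial size. Indeed, systems are the source--sink paths of an acyclic graph whose nodes record a cell and the last $L$ gates, and the three quantities are additive along such a path. If $K_0\le k'$ the program is feasible, because by~\eqref{eq:split} the system with no gates, shortest paths and empty slots costs at most $K_0+U$.

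\begin{algorithm}[t]
\caption{Exchange algorithm for one normalization and one frame with $K_0\le k'$}\label{alg}
Put a shortest path in every ordinary cell, leave the slots empty, and set $U:=0$\;
\For{$i:=M+1$ \KwTo $N$}{
 Compute $\hat h$ for the current state and the probability $i/N$\;
 Compute the candidates by calls to the algorithm for rank $r-1$\;
 Draw a system from an optimal distribution subject to~\eqref{eq:lp}\;
 Execute at most one of its blocks, choosing each with probability $1/(Li)$\;
 Add the surcharges of the gates just used to $U$\;
}
Join each loop to the ordinary routes of its region by a shortest path\;
\Return the union of the routes for each input pair\;
\end{algorithm}

The procedure is given as Algorithm~\ref{alg}. The ordinary routes of a region always contain an $s$--$t$ path of that region. So the fees pay for the last joining step, and the output consists of routes between the input pairs with total cost at most $K$. We run the procedure for all guesses. Among the outputs of cost at most $k$ and the solution made of shortest paths, we return the best. The recursion has depth $r$, so the running time is polynomial.

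For the analysis we fix the guess of Lemma~\ref{lem:companion}. We will use the bound $\sum_{i=M+1}^N1/i\le1/\eps$.

\begin{lemma}\label{lem:cost}
The final state has $K\le k$ with probability $1-O(\eps)$.
\end{lemma}
\begin{proof}
Each gate of the system drawn in step $i$ bounds two blocks, so it is used with probability $2/(Li)$. Hence at the end $\E U\le16/(L\eps^2)=\eps/4$.

Let $Y=K-U$, and let $\partial Y$ denote its change in one step. Consider a cell with route $S$, its plan, and one residue modulo $L$. The parts of $S$ that the blocks of this residue would remove cover $S$. They cover twice the edges deleted by the gates of this residue. The connecting paths that these blocks would add cost $d(x_\gamma,z)+d(z,y_\gamma)$ for each such gate. By~\eqref{eq:gate}, the changes in $K$ caused by these blocks add up to at most
\[
\sum c(B_\ell)-c(S)+\sum\kappa(\gamma).
\]
Sum this over residues and cells, subtract the change in $U$, and apply~\eqref{eq:lp}. Conditionally on the past we get
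\begin{equation}\label{eq:drift}
\E\,\partial Y\le\frac{k'+U-K}{i}=\frac{k'-Y}{i}.
\end{equation}

Next we bound the jumps. Every current route is a restriction of a candidate or of a shortest path, so by~\eqref{eq:exc} its excess is at most $6\mu$. When a block $B$ is executed in a cell with route $S$, inequality~\eqref{eq:split} gives $\partial Y\le\exc(B)\le4\mu$. The triangle inequality gives $\partial Y\ge-\exc(S)-2\mu\ge-8\mu$.

For each residue, the bases of the subcells in a system add up to at least $K_0$. Therefore
\[
\E(\partial Y)^+\le\frac{k'+U-K_0}{i}\le\frac{5/\eps+U}{i}.
\]
The total change in $Y$ is $K-U-K_0\ge-U$. So the total decrease is at most the total increase plus $U$, and $\sum_i\E|\partial Y|=O(1/\eps^2)$. It follows that $\sum_i\E(\partial Y)^2=O(\mu/\eps^2)=O(\eps)$.

Let $Z=(Y-k')^+$, which is initially zero. In one step $Z^2$ grows by at most $2Z\,\partial Y+(\partial Y)^2$. By~\eqref{eq:drift}, the first term has nonpositive expectation. So $\E Z^2=O(\eps)$ at the end. With probability $1-O(\eps)$ we have $Z\le\frac14$ and $U\le\frac14$, and then $K\le k'+\frac12\le k$.
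\end{proof}

Let $O^i$ be the union of the restrictions of the companion to the cells present at the start of step $i$. The next lemma shows that the companion still provides a good system.

\begin{lemma}\label{lem:plan}
We have $\E f(O^i)\ge\OPT-O(\eps)$. Moreover, conditionally on the past, the system drawn in step $i$ satisfies $\E\sum_Bh(B)/L\ge\rho_{r-1}h(O^i)-O(\eps)$.
\end{lemma}
\begin{proof}
A surviving edge of the companion lies in the restriction to one current cell, and at most two gates of the plan for that cell delete it. So it is lost in step $i$ with probability at most $4/(Li)$. Over the whole run it is lost with probability at most $4/(L\eps)\le\eps$. The first claim follows from (F1).

For the second claim we construct a system. In each current cell, take the gates of the companion whose windows lie in the interval of the cell, and discard the first and the last of them. If any gate remains, the interval of every $\Gamma_\ell$ contains a whole window, so it is wide. In all cases $\Gamma_\ell$ overlaps at most $L+4$ windows of the companion. The restriction $B^*_\ell$ of the companion to $\Gamma_\ell$ thus has complexity $O(Lg^2)$. By~\eqref{eq:exc} it has excess at most $3\mu$. Use the candidate given by~\eqref{eq:cand} as the block $B_\ell$.

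The surcharge of this system is at most $8/\eps$. By~\eqref{eq:split}, averaged over the residues, its cost is at most
\[
k'-\tfrac14+U+\tfrac{8}{\eps L}+\tfrac18\le k'+U .
\]
So it is feasible for~\eqref{eq:lp}. Each edge of $O^i$ lies in some $B^*_\ell$ for all but at most two residues. By subadditivity and (F1), the sum of $\hat h(B^*_\ell)/L$ over all blocks is at least $(1-2/L)\hat h(O^i)$. Now apply~\eqref{eq:cand} and the optimality of the distribution. Passing between $\hat h$ and $h$ costs $O(\eps)$ in expectation.
\end{proof}

\begin{lemma}\label{lem:value}
The final state has expected value at least $\rho_r\OPT-O(\eps)$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the state at the start of step $i$. For a cell $\Gamma$, let $D_\Gamma$ be the decrease in $F_i(\mathcal S)$ when its route is emptied. Put $D=\sum_\Gamma D_\Gamma$. By (F2), $D\le1$. The expected value of $f(R)$ is a concave function of the sampling probability~\cite{CCPV11}, and its derivative at $i/N$ is $DN/i$. Hence
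\begin{equation}\label{eq:time}
F_i(\mathcal S)-F_{i-1}(\mathcal S)\ge D/i .
\end{equation}

Consider a block $B_\ell$ in a cell $\Gamma$ with route $S$, and let $I_\ell$ be the part of $S$ that its execution removes. Let $D_\ell$ be the decrease in $F_i(\mathcal S)$ when only $I_\ell$ is removed. We carry out the execution in three stages.
\begin{itemize}
\item Add $B_\ell$ as a new, independently sampled route. This raises $F_i$ by $\frac iNh(B_\ell)$.
\item Remove $I_\ell$. By submodularity, this lowers $F_i$ by at most $D_\ell$.
\item Sample the two remaining parts of $S$ independently instead of together, and add the connecting paths. By submodularity and monotonicity, this does not lower $F_i$.
\end{itemize}
The window of $\gamma_{\ell+L+1}$ is wide, so $I_\ell$ is disjoint from $I_{\ell'}$ whenever $\ell'\ge\ell+L+2$. Applying (F2) to each residue modulo $L+2$ gives $\sum_\ell D_\ell\le(L+2)D_\Gamma$. Given the system, the expected change of $F_i$ due to the execution is therefore at least
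\[
\frac1N\sum_B\frac{h(B)}L-\Bigl(1+\frac2L\Bigr)\frac Di .
\]
When we add~\eqref{eq:time}, the main terms in $D$ cancel. What remains of them is at most $2/(Li)\le\eps/N$.

Let $\Phi_i$ be the expectation of $F_i$ for the state at the end of step $i$, and let $\Phi_M$ refer to the initial state. By concavity, $F_i(\mathcal S)\le\frac i{i-1}F_{i-1}(\mathcal S)\le F_{i-1}(\mathcal S)+\eps$. Also $h(O^i)\ge f(O^i)-F_i(\mathcal S)$. Lemma~\ref{lem:plan} now gives
\[
\Phi_i-\Phi_{i-1}\ge\frac1N\Bigl(\rho_{r-1}(\OPT-\Phi_{i-1})-O(\eps)\Bigr).
\]
There are $(1-\eps)N$ steps, so
\[
\OPT-\Phi_N\le\Bigl(1-\frac{\rho_{r-1}}N\Bigr)^{(1-\eps)N}\OPT+O(\eps)\le e^{-\rho_{r-1}}\OPT+O(\eps).
\]
Finally, $F_N$ is the value of the union of all routes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pairs}]
Since $f\le1$, discarding the output when it exceeds the budget costs $O(\eps)$ in expectation, by Lemma~\ref{lem:cost}. By Lemma~\ref{lem:value} and $\OPT\ge\frac12$, the solution returned has expected value at least $(\rho_r-O(\eps))\OPT$.
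\end{proof}

\section{Matching lower bounds}\label{sec:hardness}

In this section we prove parts 2 and 3 of Theorem~\ref{th:main}. Since $\rho_r\to0$, and there is nothing to prove for $r=0$, it is enough to treat trees of a fixed height $r\ge1$.

Fix a small $\delta>0$ and write $\varphi(z)=1-e^{-z}$. The graph is the complete $m$-ary tree of height $r$, and $a\le m$ is an integer parameter. The \emph{height} of a node is its distance from the leaves, and the cost of a node is that of the edge above it. A \emph{full solution} contains the root and exactly $a$ children of each of its internal nodes.

For $1\le j<r$, take the tangent to $\varphi$ at $\rho_{j-1}$, raise it by $\delta$, and round its coefficients up slightly. This gives a line $\ell_j(z)=x_j+y_jz$ with positive rational coefficients such that
\[
y_j\le1,\qquad\ell_j(z)\ge\varphi(z)+\delta\ \text{ for }z\ge0,\qquad\ell_j(\rho_{j-1})\le\rho_j+2\delta .
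\]
Put $x_0=1$, $\nu_{r-1}=1$ and $\nu_{j-1}=\nu_jy_j/a$. A node of height $j<r$ costs $x_j\nu_j$. Let $W_0=1$ and $W_j=\ell_j(W_{j-1})$, so that $W_j\le\rho_j+2j\delta$. By induction, the part of a full solution formed by a node of height $j$ and its descendants costs $\nu_jW_j$. We set the budget to $aW_{r-1}$, which is the cost of a full solution.

Suppose that each node $v$ has a function $f_v$ of the chosen leaves below $v$, with $f_v(\emptyset)=0$. For a leaf $v$, let $f_v$ be the indicator that $v$ is chosen. Call this family \emph{flat} if for every internal node $v$ and every $T$,
\[
f_v(T)\le\varphi\Bigl(\frac1a\sum_{u\text{ child of }v}f_u(T)\Bigr)+\delta .
\]

\begin{lemma}\label{lem:flat}
If the family is flat, then every feasible tree $T$ has $f_o(T)\le\rho_r+2r\delta$.
\end{lemma}
\begin{proof}
Let $T_v$ be the part of $T$ formed by $v$ and its descendants. We show that $f_v(T)\le c(T_v)/\nu_j$ for a node $v$ of height $j<r$. This is clear for leaves and for $v\notin T$. Otherwise, by induction,
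\[
f_v(T)\le x_j+\frac{y_j}a\sum_u\frac{c(T_u)}{\nu_{j-1}}=\frac{c(T_v)}{\nu_j}.
\]
At the root we get $f_o(T)\le\varphi(c(T)/a)+\delta\le\varphi(W_{r-1})+\delta\le\rho_r+2r\delta$.
\end{proof}

\begin{theorem}
For fixed $r\ge1$ and $\eps>0$, achieving the ratio $\rho_r+\eps$ on $n$-vertex trees of height $r$ is NP-hard for coverage functions. In the value oracle model it requires $2^{n^{\Omega(1)}}$ queries.
\end{theorem}
\begin{proof}
\emph{Coverage functions.} We use the following extension of Feige's theorem, due to Ezra, Feldman and Schlesinger~\cite[Proposition~3.2]{EFS24}. Given subsets $A_1,\dots,A_m$ of a set $\Omega$ and an integer $a$, it is NP-hard to distinguish between two cases.
\begin{itemize}
\item Some $a$ of the sets cover $\Omega$.
\item For every $j$, any $j$ of the sets cover at most a fraction $\varphi(j/a)+\delta$ of $\Omega$.
\end{itemize}
They state the second case for $j/a$ up to an arbitrary constant, and it holds trivially for $j/a\ge\ln(1/\delta)$.

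Let $v$ have height $j$. The leaf reached from $v$ through the children numbered $i_1,\dots,i_j$ covers $A_{i_1}\times\dots\times A_{i_j}$. Let $f_v(T)$ be the fraction of $\Omega^j$ covered by the chosen leaves below $v$. The objective $f_o$ is a coverage function of polynomial size. In the first case some full solution has value one.

In the second case, fix the last $j-1$ coordinates, and let $n'$ be the number of children of $v$ whose chosen leaves cover them. The covered fraction of the first coordinate is at most $\varphi(n'/a)+\delta$. The average of $n'$ is $\sum_uf_u(T)$, and $\varphi$ is concave. So the family is flat, and Lemma~\ref{lem:flat} gives the gap.

\emph{Value queries.} Let $m'=\lceil6\ln(1/\delta)/\delta\rceil$ and $m=am'$, and let $a$ grow. At each internal node, split the children into $a$ groups of size $m'$. Choose one \emph{hidden} child in each group, uniformly and independently. Let $\chi(x)=e^{-x}$ on $[0,\delta]$ and $\chi(x)=e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. Define
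\[
f_v=\min\{1-\delta,\ 1-e^{-y}\chi(x)\},\qquad x=\frac1a\sum_{u\text{ hidden}}f_u,\qquad y=\frac1a\sum_{u\text{ not hidden}}f_u .
\]
The function $\chi$ is nonnegative, decreasing and convex. By induction, $\chi(x)$ and $e^{-y}$ are nonnegative, nonincreasing and supermodular as functions of $T$, and so is their product. Hence $f_v$ is monotone and submodular. Since $\chi(x)\le1+\delta-x$, the full solution made of hidden nodes has value at least $1-r\delta$.

Compare this with the flat family $\bar f_v=\min\{1-\delta,\varphi(\frac1a\sum_u\bar f_u)\}$, which does not depend on the hidden nodes. Fix a set $T$ and a node $v$, and evaluate the formula for $f_v$ at the values $\bar f_u(T)$. If $x+y\ge\ln(1/\delta)$, both formulas give $1-\delta$, because $\chi(x)\le e^{-x}$. Otherwise they agree unless $x>\delta$. In this case $ax$ is a sum of independent variables in $[0,1]$ with mean at most $a\ln(1/\delta)/m'\le\delta a/6$. By the Chernoff bound, $x>\delta$ has probability at most $2^{-\delta a}$. By induction over the tree, $f_o(T)\ne\bar f_o(T)$ has probability at most $n2^{-\delta a}$.

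Fix the random bits of an algorithm, and count its output as a query. If it makes at most $2^{\delta a/2}$ queries, then with probability $1-o(1)$ it behaves as it does on $\bar f_o$. By Lemma~\ref{lem:flat}, its output then has value at most $\rho_r+2r\delta$. As $n\le2m^r$, we have $\delta a=n^{\Omega(1)}$. Choosing $\delta$ small enough proves both statements.
\end{proof}

\section{Conclusion}

We have shown that the approximability of budgeted connected submodular maximization on a minor-closed class is determined by one integer, the largest radius of which the class contains all trees. Each unit of that radius costs exactly one application of the map $\alpha\mapsto1-e^{-\alpha}$.

Two questions remain open. The first concerns vertex costs and directed graphs. Our fees and gates rely on a symmetric distance in which passing through a vertex is free, and we do not know whether the same ratios hold without it. The second concerns efficiency. Our algorithm is randomized, and the exponent of its running time grows very quickly with $1/\eps$ and with the excluded tree. It would be interesting to obtain the same ratios deterministically, or with a fixed exponent.

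\end{document}
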